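# The exact accuracy of Bartlett's approximation for wavelet coefficients of the periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett's approximation replaces an empirical wavelet coefficient of the periodogram of a causal linear process by a quadratic form in the innovations. We determine the size of the error for i.i.d. standardized innovations with $1<EZ^4<\infty$ and well localized wavelets. If the spectral density satisfies Muckenhoupt's condition, which allows long memory, the largest error variance up to a given resolution level is equivalent to an explicit local oscillation of the transfer function. No other function of the innovations from the observation period improves this order. For spectral densities bounded above and away from zero, and wavelets of Hölder exponent above $1/2$, we obtain necessary and sufficient conditions. In particular, for a minimum-phase filter, the error is uniformly negligible up to the finest level if and only if the Gaussian process with the same spectrum is strongly mixing. It has order $1/n$ for every fixed coefficient if and only if that process is absolutely regular. Under a tail condition on the filter, we also find its limit law at fine levels and interior frequencies.

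**Short title:** Accuracy of Bartlett's approximation
**2010 Mathematics Subject Classification:** Primary: 62M15; Secondary: 60G10, 62G20, 42C40
**Keywords:** Bartlett approximation; linear processes; periodogram; wavelets; mixing; vanishing mean oscillation.

## 1 Introduction

The periodogram of a linear process is close to the spectral density times the periodogram of the innovations. This approximation goes back to Bartlett (1955). It reduces many problems in spectral analysis to calculations with independent random variables.

Its accuracy has been studied through upper bounds. For single frequencies, see Walker (1965) and Brockwell and Davis (1991, Theorem 10.3.1), where an error of order $n^{-1/2}$ is obtained when the filter satisfies $\sum l^{1/2}|\varphi_l|<\infty$. Bhansali et al. (2007) treated weighted integrals of the periodogram, for filters with a prescribed power decay and weights with a power envelope. Giraitis and Koul (2013) treated weighted sums over Fourier frequencies. The last two papers include long memory.

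Li and Zhang (2019) applied the approximation to the empirical wavelet coefficients of Lee and Hong (2001), in order to threshold the periodogram as in Neumann (1996). They assumed that $\sum_{l\ge s}|\varphi_l|=O(s^{-a})$ for some $a>1$, and bounded the error by a multiple of $2^{j_1/2}/n$ on all levels $j\le j_1$. At the finest levels this bound is as large as the standard deviation of a coefficient. Since wavelets examine the periodogram at every location and scale, their application raises a natural question. How large is the error really, and for exactly which filters is it negligible?

We answer this with matching upper and lower bounds, valid for each filter whose spectral density satisfies Muckenhoupt's condition. When the spectral density is bounded above and away from zero, the resulting criteria for minimum-phase filters are the classical spectral conditions for strong mixing and for absolute regularity. In the setting of Li and Zhang (2019), with sufficiently regular wavelets, the error is of order $1/n$ at all levels, so the factor $2^{j_1/2}$ can be removed. We are not aware of earlier two-sided bounds or characterizations of this kind.

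Several ingredients are known. Our boundary decomposition is the frequency-wise Beveridge–Nelson decomposition of Phillips and Solo (1992). Fejér integrals like (2.3) below are standard in periodogram asymptotics; see Robinson (1995). The role of the past–future Hankel operator in mixing is explained by Peller and Khrushchev (1982). The main new step is the lower bound, which recovers the contribution of the unobserved past from two modulated weights.

Section 2 gives the assumptions and notation. Section 3 states the results, Section 4 works out two examples, and Section 5 contains the proofs.

## 2 Preliminaries

Integrals over the circle, and lengths $|I|$ of arcs, are taken with respect to $d\omega/2\pi$. For an angle $x$, $|x|$ denotes its distance to $2\pi\mathbb Z$. We put $e_h(\omega)=e^{ih\omega}$, $\hat g(h)=\int g\bar e_h$, and
$$D_n=\sum_{t=1}^ne_t,\qquad F_n=|D_n|^2/n,\qquad K_n(x)=n(1+n|x|)^{-2}.$$
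Then $F_n\le CK_n$, and $F_n(x)\ge4n/\pi^2$ for $|x|\le\pi/n$.

### 2.1 Linear processes

Let $X_t=\sum_{l\ge0}\varphi_lZ_{t-l}$, with real $\varphi_l$ and $\sum\varphi_l^2<\infty$. Write $\varphi=\sum\varphi_le_l$ and $f=|\varphi|^2$, so that $f$ is $2\pi$ times the usual spectral density. The tails of the transfer function are $T_s=\sum_{l\ge s}\varphi_le_l$.

**C1:** The $Z_t$ are i.i.d., $EZ_t=0$, $EZ_t^2=1$, and $1<\mu_4=EZ_t^4<\infty$.

The inequality $\mu_4>1$ excludes only the symmetric $\pm1$ law.

**C2:** $\sup_I|I|^{-2}\int_If\int_If^{-1}<\infty$, where $I$ runs over all arcs.

This is Muckenhoupt's $A_2$ condition. It holds for $f=|1-e_1|^{-2d}$ with $|d|<1/2$. It also follows from the next assumption, which is A5 of Li and Zhang (2019).

**C3:** $0<\tau_1\le f\le\tau_2<\infty$ almost everywhere.

We use two standard consequences of **C2**; see Hunt et al. (1973) and Duoandikoetxea (2001, Chapter 7). First, the projections onto the frequencies in an interval of integers are uniformly bounded on $L^2(f)$. Second, for some $\epsilon>0$,
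$$\int_{tI}f\le Ct^{2-\epsilon}\int_If,\qquad t\ge1,\tag{2.1}$$
and likewise for $1/f$. Here $tI$ is the concentric dilate of $I$.

### 2.2 Wavelets

Let $\phi,\psi$ be the real father and mother wavelets of an orthonormal multiresolution analysis. Put
$$\Psi_{jk}(\omega)=2^{j/2}\sum_{l\in\mathbb Z}\psi\big(2^j(\omega/2\pi+l)-k\big),\qquad \omega_{jk}=2\pi k2^{-j},$$
for $j\ge0$ and $0\le k<2^j$. Together with the constant $1$, these functions form an orthonormal basis.

**C4:** $|\phi(x)|+|\psi(x)|\le C(1+|x|)^{-3}$.

**C5:** For some $\gamma\in(1/2,1]$, $|\psi(x)-\psi(y)|\le C|x-y|^\gamma(1+|x|)^{-2}$ whenever $|x-y|\le1$.

Franklin wavelets, smooth Meyer wavelets and Daubechies wavelets with at least two vanishing moments satisfy both assumptions. The Haar wavelet satisfies **C4**. Under **C4**,
$$|\Psi_{jk}(\omega)|\le C2^{j/2}(1+2^j|\omega-\omega_{jk}|)^{-3}.$$
Moreover, the projection $\Pi_J$ onto the constant and the levels $j<J$ has a kernel bounded by $C2^J(1+2^J|\omega-\mu|)^{-3}$.

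### 2.3 Function spaces and mixing

A function $g$ has vanishing mean oscillation, written $g\in\mathrm{VMO}$, if
$$\operatorname{osc}_g(\delta):=\sup_{|I|\le\delta}|I|^{-2}\int_I\int_I|g(\lambda)-g(\mu)|^2\to0\quad\text{as }\delta\to0.$$
It belongs to $H^{1/2}$ if
$$\sum_h|h||\hat g(h)|^2=\iint\frac{|g(\lambda)-g(\mu)|^2}{|e^{i\lambda}-e^{i\mu}|^2}<\infty.$$
We have $H^{1/2}\subset\mathrm{VMO}$. Both spaces are stable under Lipschitz maps, under products of bounded members, and under harmonic conjugation (Sarason, 1975, for VMO).

As an analytic function in the disc, $\varphi$ is the product of an inner and an outer function (Garnett, 1981). The filter is *minimum-phase* if the inner factor is constant, that is, if the $Z_t$ are the Wold innovations up to sign.

A stationary Gaussian sequence is strongly mixing if and only if $f=|p|^2e^u$, with $p$ a polynomial and $u\in\mathrm{VMO}$ (Kolmogorov and Rozanov, 1960; Helson and Sarason, 1967; Sarason, 1975). It is absolutely regular if and only if this holds with $u\in H^{1/2}$ (Ibragimov and Rozanov, 1978, Chapter IV). See also Bradley (2005, Section 7).

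### 2.4 Empirical coefficients and their approximation

Let $w_X=\sum_{t=1}^nX_te_t$ and $w_Z=\sum_{t=1}^nZ_te_t$. For a bounded real weight $\eta$, define
$$Q_X(\eta)=\int\eta|w_X|^2,\qquad Q_Z(\eta)=\int\eta f|w_Z|^2,\qquad R_n(\eta)=Q_X(\eta)-Q_Z(\eta).\tag{2.2}$$
Up to normalization, $Q_X(\Psi_{jk})/n$ is the empirical wavelet coefficient for a series with known mean zero, and $R_n(\Psi_{jk})/n$ is the error of Bartlett's approximation. Under **C3**, the variance of $Q_Z(\Psi_{jk})$ is typically of order $n$. The error is therefore negligible when $ER_n(\Psi_{jk})^2=o(n)$.

For comparison, let
$$V_n(\eta)=\inf_GE\{Q_X(\eta)-G(Z_1,\dots,Z_n)\}^2,$$
where $G$ runs over all measurable functions. Clearly $V_n(\eta)\le\operatorname{Var}R_n(\eta)$. The infimum is attained by the conditional expectation, so $V_n^{1/2}$ is a seminorm in $\eta$.

Our bounds involve the expected periodogram $f_n=F_n*f$ and the quantities
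$$\Delta_n(\lambda)=\int|D_n(\lambda-\mu)|^2|\varphi(\lambda)-\varphi(\mu)|^2\,\frac{d\mu}{2\pi},\qquad M_n(m)=\sup_{|I|=1/m}m\int_If_n\Delta_n.\tag{2.3}$$
Covering by arcs shows that, for integers $1\le m\le m'$,
$$M_n(m)\le2M_n(m')\le\frac{2m'}mM_n(m),\qquad\int K_m(\cdot-\lambda)f_n\Delta_n\le CM_n(m).\tag{2.4}$$

In Theorems 3.1 and 3.2, the constants $c,C,J_0$ depend only on $\mu_4$ and on the constants in the assumptions used.

## 3 Main results and discussions

The first theorem concerns general weights. It shows that $f_n\Delta_n$ is the local variance density of the error.

**Theorem 3.1** *Assume **C1** and **C2**.*

*(i) For every bounded real $\eta$,*
$$\operatorname{Var}R_n(\eta)\le C\int\eta^2f_n\Delta_n.$$

*(ii) If $1\le m\le n/8$ and $\chi$ is a real even trigonometric polynomial of degree at most $m$, then*
$$V_n(\chi\cos2m\omega)+V_n(\chi\cos4m\omega)\ge c\int\chi^2f_n\Delta_n.$$

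For wavelets, put
$$\mathcal E_n(J)=\max_{j<J,\,k}ER_n(\Psi_{jk})^2,\qquad J_n=\lfloor\log_2n\rfloor.$$

**Theorem 3.2** *Assume **C1**, **C2** and **C4**. There is a constant $J_0$ such that, for all $n$ and all $J_0\le J\le J_n$,*
$$cM_n(2^J)\le\max_{j<J,\,k}V_n(\Psi_{jk})\le\max_{j<J,\,k}\operatorname{Var}R_n(\Psi_{jk})\le CM_n(2^J).$$
*If **C3** and **C5** also hold, then $cM_n(2^J)\le\mathcal E_n(J)\le CM_n(2^J)$.*

To state the criteria, let $\mathcal D(\lambda)=\sum_{s\ge1}|T_s(\lambda)|^2$. This is the local Dirichlet integral of $\varphi$ studied by Richter and Sundberg (1991).

**Theorem 3.3** *Assume **C1** and **C3**–**C5**.*

*(i) $\mathcal E_n(J_n)=o(n)$ if and only if $\varphi\in\mathrm{VMO}$. This holds if and only if $f\in\mathrm{VMO}$ and the inner factor of $\varphi$ is a finite Blaschke product.*

*(ii) $ER_n(\Psi_{jk})^2=O(1)$ for every fixed $(j,k)$ if and only if $\sum l\varphi_l^2<\infty$. This holds if and only if $f\in H^{1/2}$ and the inner factor of $\varphi$ is a finite Blaschke product.*

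*(iii) $\mathcal E_n(J_n)=O(1)$ if and only if $\mathcal D$ is essentially bounded.*

**Corollary 3.1** *Assume **C1** and **C3**–**C5**, and let the filter be minimum-phase. Let $Y$ be the stationary Gaussian sequence with the same spectrum as $X$. Then $\mathcal E_n(J_n)=o(n)$ if and only if $Y$ is strongly mixing. Also, $ER_n(\Psi_{jk})^2=O(1)$ for every fixed $(j,k)$ if and only if $Y$ is absolutely regular.*

The last theorem identifies the error under the tail condition of Li and Zhang (2019).

**Theorem 3.4** *Assume **C1**, **C4**, **C5**, and $\sum_{l\ge s}|\varphi_l|=O(s^{-a})$ for some $a>1$. Let $j,k$ depend on $n$, with $j\to\infty$, $2^j/n\to0$ and $\omega_{jk}\to\lambda\in(0,\pi)$. Then*
$$R_n(\Psi_{jk})\Longrightarrow_d\big\{f(\lambda)(|\rho|^2+|\rho'|^2)\big\}^{1/2}N.$$
*Here $N$ is standard normal, $\rho$ and $\rho'$ are copies of $\sum_{s\ge0}Z_{-s}e^{-is\lambda}T_{s+1}(\lambda)$, and the three variables are independent.*

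**Remark 3.1** The limit has variance $2f(\lambda)\mathcal D(\lambda)$. Under **C3**, this is positive unless $\varphi$ is constant. The limit law does not depend on the wavelet or on the level, but it does involve the distribution of the innovations.

**Remark 3.2** The function $\mathcal D$ is bounded if the tail condition holds with some $a>1/2$. By Minkowski's inequality, it is also bounded if $\sum l^{1/2}|\varphi_l|<\infty$. Suppose that one of these conditions holds, together with the assumptions of Theorem 3.3, and that the innovations are sub-Gaussian. By (5.3) below, the matrices of the forms $R_n(\Psi_{jk})$, $j<J_n$, have bounded Hilbert–Schmidt norms. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) then gives
$$P\{|R_n(\Psi_{jk})|>t\}\le Ce^{-ct},\qquad\max_{j<J_n,\,k}|R_n(\Psi_{jk})|=O_P(\ln n).$$
Thus the moment bound $C_m2^{j_1m}$ in the proof of Lemma 5.3 of Li and Zhang (2019) improves to $C_m$.

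**Remark 3.3** Under the assumptions of Corollary 3.1, continuity of $f$ is enough for uniform negligibility. This covers every Besov class $B^s_{p,q}$ with $s>1/p$, with no summability assumption on the filter. Causality is used in the lower bounds, and we make no claim about two-sided filters.

## 4 Examples

In both examples we assume **C1**, **C4** and $J_0\le J\le J_n$, with $n$ large.

**An all-pass filter.** Let $\varphi$ be the singular inner function $\exp\{-(1+z)/(1-z)\}$. On the circle it equals $\exp\{-i\cot(\lambda/2)\}$, so $f\equiv1$.

Its derivative has size $\lambda^{-2}$. Splitting (2.3) at $|\lambda-\mu|=\lambda^2/10$ gives $\Delta_n(\lambda)\le C\min(n,\lambda^{-2})$, and hence $\int\Delta_n\le C\sqrt n$. For $n^{-1/2}\le\lambda\le2n^{-1/2}$ and $|\mu-\lambda|\le1/n$, we have $|\varphi(\lambda)-\varphi(\mu)|\asymp n|\lambda-\mu|$. Thus $\Delta_n\ge cn$ on this arc. Since $f_n=f$, the error has mean zero, and Theorem 3.2 gives
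$$\mathcal E_n(J)\asymp\min(n,2^J\sqrt n).$$
The approximation is uniformly negligible exactly when $2^J=o(\sqrt n)$. It therefore fails within the range of levels used for thresholding, although the spectrum is flat. Smoothness of $f$ alone cannot replace a condition on the filter.

**Long memory.** Let $\varphi=(1-e_1)^{-d}$ with $0<d<1/2$. Then $f_n(\lambda)\asymp(|\lambda|+1/n)^{-2d}$.

Splitting (2.3) at $|\lambda-\mu|=|\lambda|/2$ gives $\Delta_n(\lambda)\le C|\lambda|^{-1-2d}$. For $|\lambda|\le1/n$, use instead $\Delta_n\le2n(f+f_n)$. These bounds give $\int f_n\Delta_n\le Cn^{4d}$. For $1/n\le\lambda\le2/n$, the range $1/n\le\mu-\lambda\le2/n$ gives $\Delta_n(\lambda)\ge cn^{1+2d}$. Hence
$$\max_{j<J,\,k}\operatorname{Var}R_n(\Psi_{jk})\asymp2^Jn^{4d}.$$

## 5 Proofs

Let $P$ be the projection onto the frequencies $1,\dots,n$. For $u\in\mathbb Z$, put
$$x_u=P(\varphi e_u),\qquad z_u=\varphi Pe_u,\qquad c_u=x_u-z_u.$$
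Then $w_X=\sum Z_ux_u$ and $\varphi w_Z=\sum Z_uz_u$.

**Lemma 5.1** *Almost everywhere,*
$$\Delta_n=\sum_u|c_u|^2=L_n+\sum_{s=1}^n|T_s|^2,\qquad L_n:=\sum_{u\le0}|x_u|^2=\sum_{s\ge1}|T_s-T_{s+n}|^2.\tag{5.1}$$
*In particular, $\int\Delta_n=2\sum_l\min(l,n)\varphi_l^2$. If $W\ge0$ is a trigonometric polynomial of degree at most $2n$, then*
$$\int W\Delta_n\le6\int WL_n.$$

**Proof:** We have
$$c_u(\lambda)=\int D_n(\lambda-\mu)\{\varphi(\mu)-\varphi(\lambda)\}e^{iu\mu}\,\frac{d\mu}{2\pi}.$$
Parseval's identity gives the first equality in (5.1). Directly from the definitions,
$$c_u=\begin{cases}x_u=e_u(T_{1-u}-T_{n+1-u}),&u\le0,\\-e_uT_{n+1-u},&1\le u\le n,\\0,&u>n.\end{cases}\tag{5.2}$$
This proves the rest of (5.1). Integration gives the formula for $\int\Delta_n$.

For $1\le s\le n$, write $T_s=\sum_{i\ge0}b_i$ with $b_i=T_{s+in}-T_{s+(i+1)n}$. If $|i-i'|\ge3$, the frequencies of $b_i$ and $b_{i'}$ differ by more than $2n$, so these blocks are orthogonal in $L^2(W)$. Hence
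$$\int W|T_s|^2\le5\sum_i\int W|b_i|^2.$$
Summing over $1\le s\le n$ bounds the total by $5\int WL_n$. ∎

The next lemma allows us to pass between $f$ and $f_n$.

**Lemma 5.2** *Assume **C2**. If the frequencies of a trigonometric polynomial $y$ lie in an interval of length $2n$, then*
$$c\int f_n|y|^2\le\int f|y|^2\le C\int f_n|y|^2.$$
*Moreover, for every $g\in L^2$,*
$$\int f|Pg|^2+\int|P(\bar\varphi g)|^2\le C\int f_n|g|^2.$$

**Proof:** By (2.1), summed over dyadic dilates, $(K_n*f)(\lambda)$ is at most a constant times the average of $f$ over $[\lambda-1/n,\lambda+1/n]$. The same holds for $1/f$. Therefore
$$K_n*f\asymp f_n,\qquad(K_n*f)(K_n*f^{-1})\le C.$$

The polynomial $y$ is reproduced by a modulation of the kernel $2F_{2n}-F_n$, so $|y|\le CK_n*|y|$. The Cauchy–Schwarz inequality gives
$$|y|^2\le CK_n*|y|^2,\qquad|y|^2\le C(K_n*f^{-1})\,K_n*(f|y|^2).$$
Integrating the first inequality against $f$, and the second against $f_n$, proves the norm equivalence.

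Since $P$ commutes with translations, it has the same norm on $L^2$ of every translate of $f$. Averaging against $F_n$ shows that it is bounded on $L^2(f_n)$. Consequently
$$\int f|Pg|^2\le C\int f_n|Pg|^2\le C\int f_n|g|^2.$$

Finally, on any arc $I$ of length $1/(2n)$ we have $f_n\ge c|I|^{-1}\int_If$. Thus $\int_If/f_n\le C|I|$, and so $K_n*(f/f_n)\le C$. For $y$ in the range of $P$, it follows that $\int(f/f_n)|y|^2\le C\int|y|^2$. Hence
$$\Big|\int\bar\varphi g\bar y\Big|^2\le C\int f_n|g|^2\int|y|^2.$$
Taking the supremum over such $y$ completes the proof. ∎

For a real symmetric matrix $(a_{uv})$, recall that
$$\operatorname{Var}\sum_{u,v}a_{uv}Z_uZ_v=2\sum_{u\ne v}a_{uv}^2+(\mu_4-1)\sum_ua_{uu}^2.\tag{5.3}$$
All matrices below have finite rank, and (5.3) extends to them by truncation.

**Proof of Theorem 3.1.** (i) The matrix of $R_n(\eta)$ is the real part of
$$\int\eta(x_u\bar x_v-z_u\bar z_v)=\int\eta c_u\bar x_v+\int\eta z_u\bar c_v.$$
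For $g\in L^2$, Parseval's identity gives
$$\sum_v\Big|\int g\bar x_v\Big|^2=\int f|Pg|^2,\qquad\sum_v\Big|\int g\bar z_v\Big|^2=\int|P(\bar\varphi g)|^2.\tag{5.4}$$
Apply this and Lemma 5.2 with $g=\eta c_u$, and sum over $u$. By (5.1), the squared Hilbert–Schmidt norm of the matrix is at most $C\int\eta^2f_n\Delta_n$. Now use (5.3).

(ii) Let $\eta$ be real and even. Then $Q_X(\eta)$ has the real symmetric matrix $a_{uv}=\int\eta x_u\bar x_v$, which vanishes if an index exceeds $n$. Subtracting the conditional expectation given $Z_1,\dots,Z_n$ leaves the centered terms with at least one index $\le0$. These terms are orthogonal. With $\kappa=\min(2,\mu_4-1)$, (5.4) gives
$$V_n(\eta)\ge\kappa\sum_{u\le0}\sum_va_{uv}^2=\kappa\sum_{u\le0}\int f|P(\eta x_u)|^2.\tag{5.5}$$

It remains to undo the projection $P$. Fix $u\le0$ and put
$$b=2m,\qquad y=\chi x_u,\qquad v=P(2y\cos b\omega),\qquad v'=P(2y\cos2b\omega).$$
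Denote Fourier coefficients by subscripts. For $1\le t\le n$,
$$v_t=y_{t-b}+y_{t+b},\qquad v'_t=y_{t-2b}+y_{t+2b}.$$
The frequencies of $y$ lie in $[1-m,n+m]$. Since $n\ge4b$, all of its coefficients are recovered as follows:
$$\begin{aligned}2y_t&=v_{t-b}+v_{t+b}-v'_t,&&b<t\le n-b,\\y_t&=v_{t+b}-y_{t+2b},&&-b<t\le b,\\y_t&=v_{t-b}-y_{t-2b},&&n-b<t\le n+b.\end{aligned}$$
In the last two lines, the coefficient of $y$ on the right is given by the first line.

Thus $y$ is obtained from $v$ and $v'$ by a bounded number of frequency shifts and interval projections. Shifts are isometries of $L^2(f)$, and the projections are uniformly bounded there. Together with Lemma 5.2, this yields
$$\int f_n\chi^2|x_u|^2\le C\int f|y|^2\le C\int f(|v|^2+|v'|^2).$$
Summing over $u\le0$ and using (5.5), we get
$$\int\chi^2f_nL_n\le C\{V_n(\chi\cos2m\omega)+V_n(\chi\cos4m\omega)\}.$$
The polynomial $W=\chi^2f_n$ has degree less than $2n$, so Lemma 5.1 finishes the proof. ∎

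Before turning to Theorem 3.2, we bound the mean of the error.

**Lemma 5.3** *Under **C1** and **C3**–**C5**, $|ER_n(\Psi_{jk})|^2\le CM_n(2^j)$.*

**Proof:** Put $\eta=\Psi_{jk}$ and $m=2^j$. By symmetry,
$$ER_n(\eta)=n\int\eta(f_n-f)=-\frac12\iint|D_n(\lambda-\mu)|^2\{\eta(\lambda)-\eta(\mu)\}\{f(\lambda)-f(\mu)\}.$$
Assumption **C3** gives $|f(\lambda)-f(\mu)|\le C|\varphi(\lambda)-\varphi(\mu)|$. Assumptions **C4** and **C5** give
$$|\eta(\lambda)-\eta(\mu)|\le Cm^{-1/2}\min(1,m|\lambda-\mu|)^\gamma\{K_m(\lambda-\omega_{jk})+K_m(\mu-\omega_{jk})\}.\tag{5.6}$$
Since $|D_n(x)|\le C/|x|$ and $\gamma>1/2$,
$$\int|D_n(x)|^2\min(1,m|x|)^{2\gamma}\le Cm.$$
The two terms in braces in (5.6) contribute equally. Applying Cauchy–Schwarz in $\mu$ to the first, we obtain
$$|ER_n(\eta)|\le C\int K_m(\cdot-\omega_{jk})\Delta_n^{1/2}.$$
A second application of Cauchy–Schwarz, together with $f_n\ge\tau_1$ and (2.4), proves the lemma. ∎

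**Proof of Theorem 3.2.** We have $\Psi_{jk}^2\le CK_{2^j}(\cdot-\omega_{jk})$. The upper bound for the variance therefore follows from Theorem 3.1(i) and (2.4).

For the lower bound, let $m=2^{J-J_0}$, where $J_0\ge3$ will be chosen below. Then $m\le n/8$. Choose an arc of length $1/m$ that attains $M_n(m)$, let $\lambda$ be its center, and put
$$\chi(\omega)=m^{-1/2}\{F_m(\omega-\lambda)+F_m(\omega+\lambda)\}.$$
On this arc $\chi^2\ge cm$. By Theorem 3.1(ii), one of the weights $\eta=\chi\cos2m\omega$ and $\eta=\chi\cos4m\omega$ satisfies
$$V_n(\eta)\ge cM_n(m).\tag{5.7}$$

We now approximate this weight by wavelets. It satisfies $\int\eta=0$, $\int|\eta|\le2m^{-1/2}$, and $|\eta|+|\eta'|/m\le Cm^{1/2}H$, where
$$H(\omega)=(1+m|\omega-\lambda|)^{-1}+(1+m|\omega+\lambda|)^{-1}.$$
Note that $H(\mu)\le(1+m|\mu-\omega|)H(\omega)$. Treating $m|\mu-\omega|\le1$ and $m|\mu-\omega|>1$ separately, we find
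$$|\eta(\mu)-\eta(\omega)|\le Cm^{3/2}|\mu-\omega|H(\omega).$$
The projection $\Pi_J$ reproduces constants, so its kernel bound gives
$$|\eta-\Pi_J\eta|\le C2^{-J_0}m^{1/2}H.$$
Since $mH^2\le2K_m(\cdot-\lambda)+2K_m(\cdot+\lambda)$, Theorem 3.1(i) and (2.4) show that
$$V_n(\eta-\Pi_J\eta)\le C2^{-2J_0}M_n(m).\tag{5.8}$$

On the other hand, $\sum_k|\Psi_{jk}|\le C2^{j/2}$, and therefore
$$\sum_{j<J}\sum_k\Big|\int\eta\Psi_{jk}\Big|\le Cm^{-1/2}2^{J/2}=C2^{J_0/2}.$$
Because $V_n^{1/2}$ is a seminorm, (5.7) and (5.8) imply
$$cM_n(m)^{1/2}\le C2^{J_0/2}\max_{j<J,\,k}V_n(\Psi_{jk})^{1/2}+C2^{-J_0}M_n(m)^{1/2}.$$
The constants here do not depend on $J_0$, and $M_n(m)$ is finite by Lemma 5.1. Fix $J_0$ so large that the last term can be absorbed on the left. Since $M_n(2^J)\le2^{J_0}M_n(m)$, the lower bound follows.

The statement about $\mathcal E_n(J)$ now follows from Lemma 5.3 and (2.4). ∎

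**Lemma 5.4** *Assume **C3**, and let $\mathcal S$ be either $\mathrm{VMO}$ or $H^{1/2}$. Then $\varphi\in\mathcal S$ if and only if $f\in\mathcal S$ and the inner factor of $\varphi$ is a finite Blaschke product.*

**Proof:** This is a standard argument. Write $\varphi=\theta O$, with $\theta$ inner and $O=\exp\{(\ln f+i\widetilde{\ln f})/2\}$.

Suppose that $\varphi\in\mathcal S$. Then $f=|\varphi|^2\in\mathcal S$. Since $\varphi\in\mathrm{VMO}$, its variance under the Poisson measure $\pi_z$ tends to zero uniformly as $|z|\to1$ (Garnett, 1981, Chapter VI):
$$\int f\,d\pi_z-|\varphi(z)|^2\to0.$$
Thus $|\varphi(z)|^2\ge\tau_1/2$ near the boundary. As $|O(z)|^2\le\tau_2$, the function $\theta$ is bounded away from zero there. It consequently has finitely many zeros and no singular factor.

Conversely, suppose that $f\in\mathcal S$. Then $\ln f$ and its conjugate belong to $\mathcal S$. The exponential function is Lipschitz on a vertical strip, so $O\in\mathcal S$. Multiplication by a finite Blaschke product preserves this property. ∎

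**Proof of Theorem 3.3.** Under **C3** we have $\tau_1\le f_n\le\tau_2$. By Theorem 3.2, $\mathcal E_n(J)$ is thus equivalent to the largest average of $\Delta_n$ over arcs of length $2^{-J}$.

(i) If $|I|=1/(2n)$, the lower bound for the Fejér kernel gives
$$|I|^{-1}\int_I\Delta_n\ge cn|I|^{-2}\int_I\int_I|\varphi(\lambda)-\varphi(\mu)|^2.$$
By (2.4), the left side is at most $CM_n(2^{J_n})$. Every short arc lies in an arc of length $1/(2n)$, for some $n$, that is at most twice as long. Therefore $\mathcal E_n(J_n)=o(n)$ implies $\varphi\in\mathrm{VMO}$.

Conversely, let $|I|=2^{-J_n}$ and $t\ge3$. Splitting the integral in (2.3) according to whether $\mu\in tI$, we obtain
$$|I|^{-1}\int_I\Delta_n\le Cn\{t^2\operatorname{osc}_\varphi(2t/n)+t^{-1}\}.$$
If $\varphi\in\mathrm{VMO}$, let $n\to\infty$ and then $t\to\infty$ to get $\mathcal E_n(J_n)=o(n)$. Lemma 5.4 gives the second form of the criterion.

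(ii) For fixed $J$, the largest average of $\Delta_n$ lies between $\int\Delta_n$ and $2^J\int\Delta_n$. By Lemma 5.1, it is bounded in $n$ exactly when $\sum l\varphi_l^2<\infty$, that is, when $\varphi\in H^{1/2}$. Apply Lemma 5.4 again.

(iii) By (5.1), $\Delta_n\le5\mathcal D$, which proves sufficiency. Conversely, suppose that $\mathcal E_n(J_n)=O(1)$, and fix $S$. For $n\ge S$ we have $\sum_{s\le S}|T_s|^2\le\Delta_n$. The averages of this sum over arcs of length $2^{-J_n}$ are therefore bounded by a constant independent of $S$ and of large $n$. Lebesgue's differentiation theorem gives the same bound almost everywhere. Let $S\to\infty$. ∎

**Proof of Corollary 3.1.** Suppose that $f=|p|^2e^u$ with $u\in\mathrm{VMO}$. Then $e^u$ is integrable by the John–Nirenberg inequality. Since $e^u\ge\tau_1|p|^{-2}$, the polynomial has no zero on the circle, and $\ln|p|^2$ is smooth.

Under **C3**, the two mixing criteria in Section 2.3 thus reduce to $\ln f\in\mathrm{VMO}$ and $\ln f\in H^{1/2}$. These are equivalent to the same conditions on $f$. The corollary follows from Theorem 3.3. ∎

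**Proof of Theorem 3.4.** Put $\eta=\Psi_{jk}$. Then $\int\eta^2=1$ and $\max_h|\hat\eta(h)|\le\int|\eta|\to0$. The probability measures with densities $\eta^2$ converge weakly to the point mass at $\lambda$.

By (5.2),
$$r:=w_X-\varphi w_Z=\rho_0-e_n\rho_n,\qquad\rho_t(\omega)=\sum_{s\ge0}Z_{t-s}e^{-is\omega}T_{s+1}(\omega).$$
Hence
$$R_n(\eta)=2\operatorname{Re}\int\eta\,\bar\varphi\,\bar w_Z(\rho_0-e_n\rho_n)+\int\eta|r|^2.$$
The last term tends to zero in $L^1$, because $E|r|^2=\Delta_n\le5\sup\mathcal D<\infty$.

The functions $g_s=\bar\varphi e_{-s}T_{s+1}$ are continuous, and $\sum_s\|g_s\|_\infty<\infty$ because $a>1$. By Bessel's inequality, $E|\int g\bar w_Z|^2\le\int|g|^2$ for every $g\in L^2$. Replacing each $g_s$ by $g_s(\lambda)$ therefore changes the first term, in $L^1$, by at most
$$4\sum_s\Big(\int\eta^2|g_s-g_s(\lambda)|^2\Big)^{1/2}.$$
This tends to zero by dominated convergence. We conclude that
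$$R_n(\eta)=2\operatorname{Re}\big[\overline{\varphi(\lambda)}\{\rho_0(\lambda)G_0-\rho_n(\lambda)G_1\}\big]+o_P(1),\tag{5.9}$$
where
$$G_0=\sum_{t=1}^n\hat\eta(t)Z_t,\qquad G_1=\sum_{t=1}^n\hat\eta(t-n)Z_t.$$

By (5.6), $\int|\eta(\cdot+x)-\eta|^2\le C(2^j|x|)^{2\gamma}$. Averaging over $|x|\le2\pi/n$ gives $\sum_{|h|\ge n/2}|\hat\eta(h)|^2\to0$. Choose integers $s_n\to\infty$ with $s_n=o(n)$ and $s_n\max_h|\hat\eta(h)|^2\to0$. Up to $o_P(1)$, the variables $\rho_0(\lambda)$, $G_0$, $G_1$ and $\rho_n(\lambda)$ depend only on the innovations indexed by
$$(-\infty,0],\qquad(0,n/2],\qquad(n/2,n-s_n],\qquad(n-s_n,n],$$
respectively. They are thus asymptotically independent.

Since $\eta$ is real with mean zero, $\sum_{h\ge1}|\hat\eta(h)|^2=1/2$. We claim that $\sum_{h\ge1}\hat\eta(h)^2\to0$. Put $b_h=e^{ih\omega_{jk}}\hat\eta(h)$. Parseval's identity gives
$$\sum_h|b_{h+1}-b_h|^2=\int\eta^2|e^{i(\omega-\omega_{jk})}-1|^2\to0,$$
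so $\sum_h|b_{h+1}^2-b_h^2|\to0$ by Cauchy–Schwarz. Now $\hat\eta(h)^2=q^hb_h^2$, where $q=e^{-2i\omega_{jk}}$ stays away from $1$. Summation by parts proves the claim. The corresponding statements for negative $h$ follow by conjugation.

By Lindeberg's theorem, $G_0$ and $G_1$ converge to circular complex normal variables with $E|G|^2=1/2$. For such a variable and any complex $\zeta$, $2\operatorname{Re}(\zeta G)$ is normal with mean zero and variance $|\zeta|^2$. Conditioning on the two boundary variables in the limit of (5.9) gives the stated law. ∎
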